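\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pslab}{p_{\mathrm{slab}}}
\newcommand{\slab}{\pi_{\mathrm{slab}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\La}{\mathrm{L}}
\newcommand{\Or}{\mathrm{O}}

\title{Sticking Together: A Short Proof That the Refreshed Latent Sticky Sampler Converges to the Original Sticky Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sticky samplers explore spike-and-slab posteriors by holding a coordinate at zero for an exponential time whenever it arrives there.
Chin and Nishimura replace this wait with a passage through a latent interval.
Their main theorem says that the original sampler is recovered, in the Skorokhod metric, when the position within the interval is refreshed at a rate $r\to\infty$.
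We give a short proof from a single lower bound on the density of the passage time.
The bound lets us couple the samplers so that, on any finite horizon, their trajectories are identical for all sufficiently large $r$.
No time change or stability estimate is needed, and all dimensions are treated at once.
The proof also requires one fewer derivative and gives a total variation bound of the optimal order $1/r$ that does not depend on the likelihood.
\end{abstract}

\noindent\textbf{Keywords:} spike and slab, piecewise-deterministic Markov process, coupling, total variation.

\section{Introduction}

Bayesian variable selection often relies on the spike-and-slab prior \citep{mitchell1988}
\[
\pi_0(\mathrm{d}x_i)=(1-\pslab)\,\delta_0(\mathrm{d}x_i)+\pslab\,\slab(x_i)\diff x_i,\qquad \pslab\in(0,1),
\]
under which a coefficient can be exactly zero.
The sticky sampler of \citet{bierkens2023} accounts for the atom by pausing a coordinate at $0$ for an exponential time.
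\citet{chin2025} instead spread the atom over an interval, called the latent universe, which the coordinate has to cross.
Their Theorem~2.1 links the two methods: if the position inside the universe is resampled more and more often, the latent sampler converges to the original one.

Their proof first shows that the sticking times converge in distribution, through an expansion in Dirichlet moments, and then couples these times by their quantiles.
The coupled times are close but unequal, and the rest of the proof controls the consequences.
In one dimension this takes an explicit time dilation.
In higher dimensions the other coordinates keep moving during a pause, so it also takes an induction showing that the times, types and locations of later events are stable under perturbation.

In this article, we make the sticking times equal, which leaves no perturbation to control.
This is possible because the density of the latent sticking time is at least the exponential density times a factor tending to one.
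The bound follows in a few lines from $1+q\le e^q$, and it replaces the moment expansion as well.

We retain two ideas from \citet{chin2025}: sharing the randomness behind the bounces, and conditioning on the refreshment times to obtain a product formula.
We apply the second to the density rather than the survival function.
Exponential limits in distribution are known for general first passage times under frequent resetting \citep{linn2023}.
Passing from lower bounds on densities to eventually equal random variables is a classical coupling device \citep{thorisson2000,thorisson2016}.
Couplings that keep two piecewise-deterministic processes identical are used by \citet{durmus2021} and \citet{bertazzi2022}, who compare jump rates and kernels.
Our contribution is the density bound and the short proof it permits.
The argument invokes none of the results just cited.

\section{Sticking from a coupling perspective}

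\subsection{Zig-zag samplers with prescribed sticking times}\label{sec:rules}

Given a likelihood $L(y\mid x)$, write the density part of the posterior as
\[
e^{-U(x)}\propto L(y\mid x)\prod_{i=1}^d\slab(x_i),\qquad x\in\mathbb{R}^d,
\]
and assume that $U$ is continuously differentiable.
The zig-zag process \citep{bierkens2019} has a velocity $v\in\{\pm1\}^d$ whose $i$th component flips, or bounces, at rate $\lambda_i(x,v)=\{v_i\partial_iU(x)\}^+$, where $a^+=\max(a,0)$.

Fix an initial state.
Take independent unit-rate Poisson processes $N_1,\dots,N_d$ on $(0,\infty)^2$ and, independently of them, positive sticking times $\varsigma_{i,n}$ for $1\le i\le d$ and $n\ge1$.
These inputs determine a trajectory, one event after another, by two rules.
\begin{enumerate}
\item[(i)] While unstuck, coordinate $i$ moves with velocity $v_i$.
It bounces at time $t$ if $N_i$ has a point $(t,z)$ with $z<\lambda_i(x_t,v_{t-})$.
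\item[(ii)] On its $n$th visit to $0$, coordinate $i$ is stuck for time $\varsigma_{i,n}$, during which $v_i$ is unchanged.
Starting stuck counts as the first visit.
\end{enumerate}
Almost surely, only finitely many events occur by any time $T$.
Indeed, the position stays in $x_0+[-T,T]^d$, where the rates are bounded, and a coordinate must bounce between consecutive visits to $0$.

The \emph{original sticky sampler} $(x^{\Or}_t,v^{\Or}_t)$ is the case of independent sticking times with density
\[
g(t)=\frac1w e^{-t/w},\quad t>0,\qquad\text{where } w=\frac{1-\pslab}{\pslab\,\slab(0)}.
\]

\subsection{From latent universe to sticking times}\label{sec:latent}

The map $c(\tilde x)_i=\operatorname{sign}(\tilde x_i)(|\tilde x_i|-w/2)^+$ collapses the latent universe $[-w/2,w/2]$ to $0$ in each coordinate.
Run a zig-zag process $(\tilde x_t,v_t)$ with potential $U\circ c$, and let each coordinate inside the universe be resampled from $\mathrm{Unif}(-w/2,w/2)$ at rate $r$.
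The \emph{latent sticky sampler with partial position refreshment} of \citet{chin2025} is $(x^{\La,r}_t,v^{\La,r}_t)=(c(\tilde x_t),v_t)$.

A coordinate outside the universe bounces at rate $\lambda_i(c(\tilde x),v)$, which depends only on the collapsed state.
A coordinate inside never bounces, since the potential is flat in that direction.
Its distance to the exit, meaning the endpoint it is heading for, decreases at unit speed and is redrawn from $\mathrm{Unif}(0,w)$ at rate $r$.
Let $\mu_{r,b}$ be the law of the time this distance takes to reach $0$ from $b\in(0,w]$.

Giving each visit its own refreshment clock and uniform draws, we see that the latent sampler also follows rules (i) and (ii), with independent sticking times of laws $\mu_{r,b_{i,n}}$.
Here $b_{i,n}=w$, except that an initially stuck coordinate may start at any distance $b_{i,1}\in(0,w]$.
A coordinate that starts exactly at its exit is leaving $0$, and counts as unstuck in both samplers.

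\subsection{Connecting the original and latent sticky samplers}

The two samplers thus differ only in the laws of their sticking times.
In the following statement, $\rho_T$ is the Skorokhod metric on $[0,T]$; all we need is that it vanishes on identical paths.
The limit in \eqref{eq:skorokhod} is Theorem~2.1 of \citet{chin2025}, who assume two continuous derivatives.

\begin{theorem}\label{thm:main}
Suppose $U$ is continuously differentiable.
From the same initial state, the original sticky sampler and the latent sticky samplers with all refreshment rates $r>0$ can be coupled so that, for each $T>0$, there is an almost surely finite random variable $R_T$ with
\begin{equation}\label{eq:equal}
(x^{\La,r}_t,v^{\La,r}_t)=(x^{\Or}_t,v^{\Or}_t)\qquad\text{for all } t\in[0,T]\text{ and all } r\ge R_T.
\end{equation}
In particular, for every $\epsilon>0$,
\begin{equation}\label{eq:skorokhod}
P\big[\rho_T\{(x^{\La,r},v^{\La,r}),(x^{\Or},v^{\Or})\}>\epsilon\big]\le P(R_T>r)\longrightarrow0\qquad\text{as } r\to\infty.
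\end{equation}
\end{theorem}

The idea is to let the latent sampler copy each of the original sampler's sticking times once $r$ passes a random threshold.
Only finitely many visits to $0$ begin by time $T$, so only finitely many thresholds have to be passed.
Appendix~\ref{app:proof} contains the complete proof.

\section{Discussion}

The coupling never examines the bounce rates.
Smoothness of $U$ serves only to ensure that the samplers are well defined, with finitely many events in bounded time.
For the same reason, the speed of convergence can be bounded without reference to the likelihood.
When no coordinate starts stuck, Appendix~\ref{app:rate} shows that the laws of the two trajectories on $[0,T]$ are within total variation distance $4d(1+T/w)/(rw)$.
It also covers stuck initial states and shows that the order $1/r$ cannot be improved in general.

Theorem~\ref{thm:main} concerns position refreshment only.
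The momentum refreshment limit of \citet{chin2024}, which connects the Hamiltonian and latent samplers, and the variance comparison in Theorem~2.2 of \citet{chin2025} are separate results that we have not revisited.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

For $t>0$, put
\[
\eta_{r,b}(t)=e^{-r\min(t,b)}+\frac{2t}{rw^2}.
\]
As $r$ runs from $0$ to $\infty$, this decreases continuously and strictly from $\infty$ to $0$.
The one estimate we need, proved in Lemma~\ref{lem:density} below, is the inequality between measures
\begin{equation}\label{eq:minor}
\mu_{r,b}(\mathrm{d}t)\ \ge\ \{1-\eta_{r,b}(t)\}^+g(t)\diff t.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider first a single visit with starting distance $b$.
Take independent $\varsigma\sim g$ and $u,u'\sim\mathrm{Unif}(0,1)$.
The right side of \eqref{eq:minor} equals $P\{\varsigma\in\mathrm{d}t,\ \eta_{r,b}(\varsigma)\le u\}$.
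The left side minus the right is therefore a nonnegative measure of mass $P\{\eta_{r,b}(\varsigma)>u\}>0$.
Normalize it to a probability measure, let $Q_{r,b}$ be its quantile function, and set
\[
\varsigma^r=
\begin{cases}
\varsigma & \text{if } \eta_{r,b}(\varsigma)\le u,\\
Q_{r,b}(u') & \text{otherwise.}
\end{cases}
\]
Adding the two cases shows that $\varsigma^r\sim\mu_{r,b}$ for every $r$.
Moreover, $\varsigma^r=\varsigma$ for all $r\ge R$, where $R<\infty$ is the solution of $\eta_{R,b}(\varsigma)=u$.

Do this independently for each $(i,n)$, with $b=b_{i,n}$, to obtain $\varsigma_{i,n}$, $\varsigma^r_{i,n}$ and $R_{i,n}$.
Apply rules (i) and (ii) to the arrays $(\varsigma_{i,n})$ and $(\varsigma^r_{i,n})$, always with the same $N_1,\dots,N_d$, independent of the arrays.
By Sections~\ref{sec:rules} and \ref{sec:latent}, this produces the original sampler and all the latent samplers.

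In the original sampler, the $n$th visit of coordinate $i$ can begin by time $T$ only if $(i,n)$ lies in
\[
I=\{(i,n):\varsigma_{i,1}+\dots+\varsigma_{i,n-1}\le T\}.
\]
This set is almost surely finite, since $\sum_n\varsigma_{i,n}=\infty$ for each $i$.
Hence $R_T=\max_{(i,n)\in I}R_{i,n}$ is almost surely finite.
If $r\ge R_T$, every input that the rules read up to time $T$ in building the original trajectory has the same value for the latent one.
The rules are deterministic, so \eqref{eq:equal} holds, and \eqref{eq:skorokhod} follows.
\end{proof}

\begin{lemma}\label{lem:density}
Inequality \eqref{eq:minor} holds for all $r>0$ and $b\in(0,w]$.
\end{lemma}

\begin{proof}
Let $s_1<s_2<\cdots$ be the points of the rate-$r$ refreshment clock, measured from the start of the visit and continued past its end.
Let $D_k\sim\mathrm{Unif}(0,w)$ be the distance drawn at time $s_k$.
Fix $t>0$, let $m$ be the number of points before $t$, and define
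\[
A=\{s_1<\min(t,b)\},\qquad q_k=\frac{\min(s_{k+1},t)-s_k}{w}\quad(1\le k\le m),
\]
so that $\sum_kq_k\le t/w$.

Condition on the clock.
If $s_1\ge b$, the visit ends at time $b$; we discard this atom.
Otherwise, it ends at $t$ exactly when $m\ge1$, $D_k>wq_k$ for all $k<m$, and $D_m=t-s_m$.
The conditional density $h(t)$ of the remaining mass is therefore zero off $A$, while on $A$,
\begin{equation}\label{eq:h}
h(t)=\frac{\ind\{q_m<1\}}{w}\prod_{k=1}^{m-1}(1-q_k)^+\ \ge\ \frac1w\prod_{k=1}^{m}(1-q_k)^+.
\end{equation}
Since $1+q\le e^q$, we have $(1-q)^+\ge e^{-q}(1-q^2)^+$ for $q\ge0$.
Together with $\prod_k(1-a_k)^+\ge1-\sum_ka_k$ for $a_k\ge0$, this gives
\[
h(t)\ \ge\ \ind_A\,g(t)\prod_{k=1}^m(1-q_k^2)^+\ \ge\ g(t)\Big(\ind_A-\sum_{k=1}^mq_k^2\Big).
\]
Now average over the clock.
We have $P(A)=1-e^{-r\min(t,b)}$ and, because $s_{k+1}-s_k$ is independent of $s_k$,
\[
\E\sum_{k=1}^mq_k^2\ \le\ \sum_{k\ge1}P(s_k<t)\,\frac{\E\{(s_{k+1}-s_k)^2\}}{w^2}
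= rt\cdot\frac{2}{r^2w^2}=\frac{2t}{rw^2}.
\]
Thus $\E h(t)\ge\{1-\eta_{r,b}(t)\}g(t)$.
As $h\ge0$ and $\mu_{r,b}(\mathrm{d}t)\ge\E h(t)\diff t$, the lemma follows.
\end{proof}

\section{Rate of convergence}\label{app:rate}

This appendix is not needed for Theorem~\ref{thm:main}.
We show that the same coupling satisfies
\begin{equation}\label{eq:rate}
P(R_T>r)\ \le\ \frac{4d}{rw}\Big(1+\frac Tw\Big)+\sum_{i:\,b_{i,1}<w}e^{-rb_{i,1}}.
\end{equation}
By \eqref{eq:equal}, this also bounds the total variation distance between the laws of the two trajectories on $[0,T]$.

For a single visit, using $e^{-rw}\le1/(rw)$,
\[
P(R>r)\le\E\,\eta_{r,b}(\varsigma)\le e^{-rb}+\frac1{1+rw}+\frac2{rw}\le\frac4{rw}+\ind\{b<w\}\,e^{-rb}.
\]
The event $\{(i,n)\in I\}$ involves only earlier visits of coordinate $i$, so it is independent of $R_{i,n}$.
A union bound gives
\[
P(R_T>r)\le\sum_{i,n}P\{(i,n)\in I\}\,P(R_{i,n}>r).
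\]
For each $i$, the partial sums of the $\varsigma_{i,n}$ form a Poisson process of rate $1/w$, so $\sum_nP\{(i,n)\in I\}=1+T/w$.
Since $b_{i,n}<w$ is possible only for $n=1$, we obtain \eqref{eq:rate}.

To see that the order is optimal, start coordinate $1$ stuck with $b_{1,1}=w$ and take $1/r<\min(w,T)$.
Consider the event that this coordinate leaves $0$ before time $1/r$.
For the original sampler, its probability is
\[
1-e^{-1/(rw)}\ \ge\ \frac1{rw}-\frac1{2(rw)^2}.
\]
For the latent sampler, the atom at $w$ does not contribute, and \eqref{eq:h} gives $\E h(t)\le P(s_1<t)/w\le rt/w$.
The probability is then at most $\int_0^{1/r}(rt/w)\diff t=1/(2rw)$.
The total variation distance is therefore at least $\{1-1/(rw)\}/(2rw)$.

\end{document}
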